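\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Bin{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\begin{document}

\title{On Bootstrap Percolation in Random Simple Digraphs without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The response of a neuronal culture to an electrical stimulus can be modeled by bootstrap percolation on a random directed graph with given degrees. Amini found the final proportion of fired neurons in the configuration model, assuming that the degree distribution and its finite mean converge. We find it for the uniformly random \emph{simple} digraph on $n$ vertices, for every degree sequence with maximum out-degree $o(n)$, and more generally whenever no neuron projects to linearly many neurons of bounded in-degree. The thresholds are constant or sublinear in the in-degree, and a positive fraction of the neurons is stimulated. No sparsity, convergence or moment assumption is made, and $o(n)$ cannot be replaced by $cn$ for any $c>0$. Up to a vanishing error in both coordinates, the response curve is still given by one scalar equation. However, the weight of a neuron in this equation need not be proportional to its out-degree. We express the weights through a convex minimization problem when, for instance, the maximum out-degree is $o(n/\log n)$.
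\end{abstract}

\section{Introduction}
When a culture of neurons is stimulated electrically, some cells fire at once and others are recruited through their synapses. The final activity can depend abruptly on the strength of the stimulus \cite{BSMT}. Cohen et al.~\cite{Coh} explained this by a mean-field analysis of bootstrap percolation on a directed network, and Amini~\cite{Am} proved the mean-field formula for the directed configuration model, extending work of Balogh and Pittel~\cite{BP}. He assumed that the empirical degree distribution converges and that the average degree converges to the positive, finite mean of the limit. We call this \emph{Amini's condition}. The main result of this paper replaces it by the requirement that no single neuron dominates the network, and it holds for digraphs without loops or parallel edges.

Amini, Cont and Minca~\cite{ACM} allowed heterogeneous thresholds, and treated simple digraphs when the degrees have bounded second moments. Amini, Cao and Sulem~\cite{ACS} proved a law of large numbers for a multi-type configuration model with finite mean degree, and a central limit theorem under exponential moments. Detering, Meyer-Brandis and Panagiotou~\cite{DMP} obtained simple digraphs with infinite degree variance by using independent edges, so that the degrees are no longer prescribed. For undirected simple graphs with growing degrees, Rodionov~\cite{Ro} found the critical number of seeds for nearly regular sequences of mean $o(n^{1/7})$.

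The usual route to simple graphs is to condition the configuration model on being simple. With exponential concentration this can be done under a first moment condition, as Bollob\'as and Riordan~\cite{BR} showed for the giant component. It cannot be done in our generality, because the two models have different limits. For one sequence in Section~\ref{sec-ex}, the response of the simple digraph has a jump while that of the configuration model is continuous. Our aim is closer to that of \cite{JPRR,FJP}, which decide the existence of a giant component for general degree sequences.

The network is a digraph on $V=\{1,\dots,n\}$, and $u$ is an \emph{input} of $v$ if $u\to v$. Neuron $v$ has an integer threshold $\Omega_v\ge1$. Let $\xi_v$ be independent uniform variables on $[0,1]$, independent of the graph. The neurons with $\xi_v\le\alpha$ are \emph{stimulated} and fire at time $0$. In each later round, every neuron $v$ with at least $\Omega_v$ edges from fired neurons fires, and a fired neuron remains so. We write $\Phi_n(\alpha)$ for the random final proportion of fired neurons.

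\subsection{Notation and definitions}
Neuron $v$ has in-degree $j_v$ and out-degree $k_v$. Degrees and thresholds depend on $n$. Put
$$m=\sum_v j_v=\sum_v k_v\ge1,\qquad \Delta=\max_v k_v .$$
A digraph is \emph{simple} if it has no loop and no two edges with the same tail and the same head. Let $G_n$ be uniformly distributed on the set $\mathcal G$ of simple digraphs with the given degrees, which we assume nonempty. Let $CM_n$ be the configuration model, obtained from a uniform matching of the $m$ outgoing half-edges with the $m$ incoming ones.

\begin{condition}\label{cond}\leavevmode
\begin{enumerate}
\item (No dominant neuron.) For every fixed $J$,
$$\max_u\#\{v:\ j_v\le J,\ u\to v\text{ in }G_n\}=o_p(n).$$
\item (Sublinear thresholds.) $\Omega_v\le\theta(j_v)$ for all $v$, where $\theta$ does not depend on $n$ and $\theta(j)=o(j)$ as $j\to\infty$.
\end{enumerate}
\end{condition}

The first part holds whenever $\Delta=o(n)$, whatever the in-degrees, and in particular under Amini's condition. It also holds for many dense sequences (Section~\ref{sec-ex}). The second part includes the constant threshold of \cite{Am}.

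Fix a neuron $v_0$ of smallest positive in-degree. The \emph{weight} of $u$ is
$$w_u=\PP(u\to v_0\text{ in }G_n)/j_{v_0}.$$
Thus $w$ is the law of a random input of $v_0$. It is a deterministic probability vector that depends only on the degrees.

For a vector $a$ indexed by $V$ we write $a(S)=\sum_{u\in S}a_u$. An event holds w.h.p.\ if its probability tends to $1$, and $X_n=o_p(a_n)$ means that $X_n/a_n\to0$ in probability.

\subsection{Statement of results}
For $y\in[0,1]$ let $\beta_v(y)=\PP(\Bin(j_v,1-y)<\Omega_v)$, and define
$$g_n(y)=\frac1n\sum_v\beta_v(y),\qquad h_n(y)=\sum_vw_v\beta_v(y),$$
$$f_{n,\alpha}(y)=y-(1-\alpha)h_n(y).$$
Since $f_{n,\alpha}(0)\le0$ and $f_{n,\alpha}(1)=\alpha$, this function has a largest zero $y_n(\alpha)$ in $[0,1]$. Note that $y_n(\alpha)\le1-\alpha$. The deterministic response curve is the nondecreasing function
$$\Psi_n(\alpha)=1-(1-\alpha)\,g_n(y_n(\alpha)).$$

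\begin{theorem}\label{thm-main}
Consider $G_n$ under Condition~\ref{cond}. For every $\epsilon>0$, w.h.p.
$$\Psi_n(\alpha-\epsilon)-\epsilon\ \le\ \Phi_n(\alpha)\ \le\ \Psi_n(\alpha+\epsilon)+\epsilon\qquad\text{for all }\alpha\in(\epsilon,1-\epsilon).$$
The same holds for $CM_n$, with $w_u$ replaced by $k_u/m$, if $\Delta=o(m)$ and the thresholds are sublinear.
\end{theorem}

At a jump of the response, the theorem places $\Phi_n(\alpha)$ between the two branches. Elsewhere it gives the limit.

\begin{corollary}\label{cor}
In either setting of Theorem~\ref{thm-main}, let $\Omega_v=\Omega$ be constant and fix $\alpha\in(0,1)$. Suppose that for every $j\ge0$,
$$\#\{v:j_v=j\}/n\to p_j,\qquad w(\{v:j_v=j\})\to q_j .$$
(Such limits always exist along subsequences, and their sums may be less than $1$.) Let $y^*$ be the largest zero in $[0,1]$ of
$$f_\alpha(y)=y-(1-\alpha)\sum_jq_j\PP(\Bin(j,1-y)<\Omega).$$
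If $y^*=0$, or if $y^*$ is not a local minimum point of $f_\alpha$, then
$$\Phi_n(\alpha)=1-(1-\alpha)\sum_jp_j\PP(\Bin(j,1-y^*)<\Omega)+o_p(1).$$
\end{corollary}

For $CM_n$ under Amini's condition, with limiting degree law $P(j,k)$ and mean $\lambda$, we have $q_j=\sum_kkP(j,k)/\lambda$. This case is the main theorem of \cite{Am}.

We next compute the weights. As the proof of Theorem~\ref{thm-main} will show, they affect the response only along subsequences on which, for some constants $c,C>0$,
\begin{equation}\label{eq-low}
\#\{v:1\le j_v\le C\}\ge cn .
\end{equation}
Let $e_k$ be the $k$th elementary symmetric polynomial, with $e_{-1}=0$. For $x\in(0,\infty)^V$, let $x^{(u)}$ be $x$ with its $u$th coordinate removed, and put
$$F(x)=\prod_ue_{k_u}(x^{(u)}),\qquad L(x)=\log F(x)-\sum_vj_v\log x_v .$$
The coefficient of $\prod_vx_v^{j_v}$ in $F$ is $|\mathcal G|$, so $L\ge0$. Also, $L$ is convex in the variables $\log x_v$.

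\begin{theorem}\label{thm-w}\leavevmode
\begin{enumerate}
\item If $\Delta\max_vj_v=o(m)$, or if Amini's condition holds, then $\sum_u|w_u-k_u/m|\to0$.
\item Assume \eqref{eq-low} and $\Delta\log(2m/\Delta)=o(n)$. Choose any $x$ with $L(x)\le\inf L+o(n)$, and put
$$\rho_u=\frac{e_{k_u-1}(x^{(u)})}{e_{k_u}(x^{(u)})}.$$
Then $\sum_u|w_u-\rho_u/\rho(V)|\to0$.
\end{enumerate}
\end{theorem}

The bound on $\Delta$ in the second part holds if $\Delta=o(n/\log n)$, and also if $m=O(n)$ and $\Delta=o(n)$. It is not needed for Theorem~\ref{thm-main}.

\subsection{Examples}\label{sec-ex}
\paragraph{The two models differ.} Let $\Omega=2$ and $n=2N+1$. Take $N$ neurons with $(j,k)=(3,4)$, $N$ with $(j,k)=(0,1)$, and one with $(j,k)=(2N,0)$. In $G_n$ all other neurons project to the last one, so $q_3=1$ and $f_\alpha(y)=y-(1-\alpha)(3y^2-2y^3)$. Hence $y^*\ge3/4$ for $\alpha\le1/9$ and $y^*=0$ for $\alpha>1/9$. The limiting response jumps by $3/8$ at $\alpha=1/9$.

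In $CM_n$ the equation is $1-\alpha=y/h(y)$, with $h(y)=\frac15+\frac45(3y^2-2y^3)$. Since $h-yh'=\frac15(2y-1)^2(4y+1)$, the function $y/h(y)$ is strictly increasing. The limiting response is therefore continuous.

\paragraph{Nonlinear weights.} Let one neuron have out-degree $0$ and in-degree $(a+o(1))n$. Let the others have bounded degrees with limiting law that of $(D_{in},D_{out})$, where $0<a<\PP(D_{out}\ge1)$. By Lemma~\ref{lem-count} below, the law of the input set $S$ of the special neuron is, within bounded factors, proportional to $\prod_{u\in S}k_u$. The latter law is obtained by including each $u$ independently with probability $bk_u/(1+bk_u)$ and conditioning on $|S|$. Choose $b$ so that $\EE[bD_{out}/(1+bD_{out})]=a$. Hoeffding's inequality and Lemma~\ref{lem-conc} give
$$q_j=\frac1{\EE D_{out}-a}\,\EE\Big[D_{out}-\frac{bD_{out}}{1+bD_{out}};\ D_{in}=j\Big].$$

\paragraph{The bound $\Delta=o(n)$ is sharp.} Let $\Omega=1$ and $0<c<1$. Suppose that one neuron without inputs projects to $\lfloor cn\rfloor$ others, and that there are no further edges. Then $\Phi_n(\alpha)$ is close to $\alpha+c(1-\alpha)$ if that neuron is stimulated, and to $\alpha$ otherwise. There is no deterministic limit for any $\alpha\in(0,1)$.

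\paragraph{Dense sequences.} Condition~\ref{cond}.1 also holds, however large $\Delta$ is, if the number $N$ of neurons of out-degree $\Delta$ tends to infinity. Let $r_u$ count the edges from $u$ to neurons of in-degree at most $J$, and let $k_{u'}=\Delta$. Condition on all edges except those from $\{u,u'\}$ to $V\setminus\{u,u'\}$. The neurons that receive exactly one of the latter edges are divided uniformly between $u$ and $u'$, in parts of prescribed sizes. The part of $u$ exceeds that of $u'$ by at most one. By Hoeffding's inequality for sampling without replacement, w.h.p.\ $r_u\le r_{u'}+n^{2/3}$ for all such pairs. Hence w.h.p.\ $\max_ur_u\le Jn/N+n^{2/3}$.

\subsection{Organization of the paper}
Neurons of large in-degree fire almost immediately. Their incoming edges still matter, because they determine how many edges each neuron has left for the rest of the network. Section~\ref{sec-expl} shows that an exploration meets these remaining edges in a nearly uniform order. Section~\ref{sec-stable} recalls the facts on stable polynomials that we need. In Section~\ref{sec-proof} we use them to show that the remaining out-degrees are concentrated, with no estimate on the dense part of the graph, and we prove Theorem~\ref{thm-main}. Theorem~\ref{thm-w} is proved in Section~\ref{sec-w}.

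\section{Preliminaries}
\subsection{The exploration}\label{sec-expl}
We reveal edges one at a time, as in \cite{Am}. Instead of differential equations we use the order in which half-edges are revealed, following Janson and Luczak~\cite{JL}. The estimates of this section are switching arguments in the style of McKay~\cite{McK}; see also \cite{GO}.

Let $B\subseteq V$. Give each $v\in B$ a set of $j_v$ \emph{slots}, of which $v$ is the \emph{owner}, and let $M$ be the number of slots. Let $(r_u)_{u\in V}$ be nonnegative integers with sum $M$. Assume that, for some positive integers $J,D$,
$$j_v\le J\quad(v\in B),\qquad r_u\le D\quad(u\in V).$$
An \emph{assignment} is a map $\sigma$ from the slots to $V$ that takes each value $u$ exactly $r_u$ times. A slot $s$ represents an edge from $\sigma(s)$ to the owner of $s$. The assignment is \emph{admissible} if these edges form a simple digraph. Each such digraph comes from exactly $\prod_{v\in B}j_v!$ assignments.

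Two slots, representing $u\to v$ and $u'\to v'$, are \emph{compatible} if neither $u\to v'$ nor $u'\to v$ is a loop or an edge already present. After their values are swapped, neither slot is in a loop or a repeated edge. In any assignment, the number of slots not compatible with a given one is at most
$$(D+1)J+(J+1)D\le4JD .$$

\begin{lemma}\label{lem-count}
If $8JD\le M$, the number $a(r)$ of admissible assignments satisfies
$$\exp(-2JD)\,\frac{M!}{\prod_ur_u!}\le a(r)\le\frac{M!}{\prod_ur_u!}.$$
\end{lemma}
\begin{proof}
List the slots as $s_1,\dots,s_M$. Let $E_i$ be the set of assignments whose first $i$ slots form a simple digraph, so that $|E_0|=M!/\prod_ur_u!$ and $|E_M|=a(r)$. Take $\sigma\in E_{i-1}\setminus E_i$. Swapping $s_i$ with any of at least $M/2$ compatible slots $s'$ gives an element of $E_i$. After the swap, the value of $s'$ is either the owner $v$ of $s_i$ or the value of another slot of $v$. So each element of $E_i$ arises in at most $JD$ ways. Thus $|E_{i-1}|\le(1+2JD/M)|E_i|$, and the lemma follows.
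\end{proof}

Now let $\sigma$ be a uniform admissible assignment. Condition on its values on some slots, leaving $M'>4JD$ slots hidden. Let $r'_u$ be the number of hidden slots with value $u$. For every hidden slot $s$,
\begin{equation}\label{eq-upper}
\PP(\sigma(s)=u)\le\frac{r'_u}{M'-4JD}.
\end{equation}
Indeed, if $\sigma(s)=u$, we can swap $s$ with at least $M'-4JD$ compatible hidden slots, and every resulting assignment arises in at most $r'_u$ ways.

An \emph{exploration} has $M$ steps. At each step it chooses, as a function of the past, a neuron $u$ with $r'_u>0$, and reveals a uniformly chosen hidden slot with value $u$. A given history has the same probability under all admissible assignments consistent with it. Hence $\sigma$ remains conditionally uniform on these assignments.

\begin{lemma}\label{lem-order}
Fix $y\in(0,1)$, and suppose that $JD=o(M)$. Mark $q$ slots, and record which of them are revealed during the first $\lfloor(1-y)M\rfloor$ steps, and when. For every exploration, the law of this record is within total variation distance $O(qJD/M)$ of its law for a uniformly random ordering of the slots. The implied constant depends only on $y$.
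\end{lemma}
\begin{proof}
Consider a step with $M'\ge yM$ hidden slots, at which $u$ is chosen. Call a hidden slot $s$ with owner $v$ \emph{blocked} if $u=v$ or if an edge $u\to v$ has been revealed. We claim that an unblocked hidden slot is revealed with conditional probability
\begin{equation}\label{eq-hazard}
\frac{\PP(\sigma(s)=u)}{r'_u}=\frac{1+O(JD/M)}{M'} .
\end{equation}
The upper bound is \eqref{eq-upper}.

For the lower bound, choose uniformly a hidden slot $s'$ with value $u$, and let $v'$ be its owner. By \eqref{eq-upper}, the edge $u\to v$ is present with probability $O(JD/M)$. This covers the case $v'=v$. If $v'\ne v$, expose all slots of $v'$ and apply \eqref{eq-upper} again. It shows that $\sigma(s)$ is $v'$ or an input of $v'$ with probability $O(JD/M)$. So $s$ and $s'$ are compatible with probability $1-O(JD/M)$. Swapping them then produces an admissible assignment with value $u$ at $s$, and each of these arises in at most $M'$ ways. Therefore $M'\PP(\sigma(s)=u)\ge r'_u(1-O(JD/M))$, which proves \eqref{eq-hazard}.

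A slot of $v$ can be blocked only when the chosen neuron is $v$ or an input of $v$, hence during at most $(J+1)D$ steps. In a uniform ordering, each hidden slot is next with probability $1/M'$. Couple the two records step by step for as long as they agree. Each marked slot contributes to the failure probability at most
$$M\cdot O(JD/M^2)+\frac{(J+1)D}{yM}=O(JD/M).\qedhere$$
\end{proof}

\subsection{Stable polynomials and Gurvits' theorem}\label{sec-stable}
A real polynomial is \emph{stable} if it is zero, or if it does not vanish when all its variables have positive imaginary part. We use the following standard facts; see \cite{Wa,BBL}. The polynomials $e_k$ are stable. Stability is preserved by products, by differentiation, by giving a variable a real value, and by replacing a variable by a positive linear combination of variables. In particular, it is preserved by extracting the coefficient of a power of one variable.

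A nonzero stable polynomial in one variable has only real roots. Suppose that a random vector $(X_u)$ has a stable probability generating polynomial. Setting the variables in $S$ equal to $z$ and the others equal to $1$, we see that
\begin{equation}\label{eq-bern}
\sum_{u\in S}X_u\ \text{ is distributed as a sum of independent Bernoulli variables.}
\end{equation}

The next theorem is needed only in Section~\ref{sec-w}.

\begin{theorem}[Gurvits \cite{Gu}]\label{thm-gur}
Let $p$ be a stable polynomial with nonnegative coefficients, homogeneous of degree $m$ in $z_1,\dots,z_m$. The coefficient of $z_1\cdots z_m$ in $p$ is at least
$$\frac{m!}{m^m}\,\inf_{z>0}\frac{p(z)}{z_1\cdots z_m}.$$
\end{theorem}

\section{Proof of Theorem \ref{thm-main}}\label{sec-proof}
Both $\Phi_n$ and $\Psi_n$ are nondecreasing. By using a finite grid and a smaller $\epsilon$, it suffices to prove the inequalities for fixed $\alpha$ and fixed $\epsilon<\min(\alpha,1-\alpha)$. We treat $G_n$ first.

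Sublinearity of the thresholds has two consequences. First, for every $y_0<1$, we have $\beta_v(y)\to0$ as $j_v\to\infty$, uniformly in $y\le y_0$. Only finitely many functions $\beta_v$ occur for each in-degree. Hence the functions $g_n$ and $h_n$ are equicontinuous on $[0,y_0]$. Second, call a neuron \emph{slow} if it has not fired after one round. Since its inputs are distinct,
\begin{equation}\label{eq-slow}
\PP(v\text{ is slow}\mid G_n)\le\beta_v(1-\alpha),
\end{equation}
which tends to $0$ as $j_v\to\infty$.

We may pass to a subsequence along which $\#\{v:j_v=j\}/n\to p_j$ for every $j$. Suppose that $p_j=0$ for all $j\ge1$. Then \eqref{eq-slow} gives $\Phi_n(\alpha)=1-(1-\alpha)p_0+o_p(1)$. Also $g_n\to p_0$ uniformly on compact subsets of $[0,1)$, so $\Psi_n(\alpha')\to1-(1-\alpha')p_0$ for all $\alpha'\in(0,1)$, whatever the weights. The theorem follows in this case. From now on we assume \eqref{eq-low}.

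For an integer $J$, put
$$B=\{v:j_v\le J\},\qquad T=V\setminus B,\qquad M=\sum_{v\in B}j_v,$$
and let $r_u$ be the number of edges from $u$ to $B$. By Condition~\ref{cond}.1, we can let $J=J_n\to\infty$ so slowly that $J^4\le n$ and the event
$$\mathcal E=\{\max_ur_u\le n/J^4\}$$
holds w.h.p. Put $D=\lceil n/J^3\rceil$. For large $n$ we have $v_0\in B$ and $M\ge cn$, so
$$J^2D=o(M).$$
The edges into $T$ determine $r$. Given these edges, place the inputs of each $v\in B$ in its slots in a uniformly random order. The result is a uniform admissible assignment $\sigma$, and on $\mathcal E$ the estimates of Section~\ref{sec-expl} apply to it.

The next lemma is the main step. It uses only Condition~\ref{cond}.1 and \eqref{eq-low}.

\begin{lemma}\label{lem-conc}
Uniformly over slots $s$, the law of $\sigma(s)$ is within $o(1)$ of $w$ in total variation. Moreover, uniformly over deterministic $\varphi:V\to[0,1]$,
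$$\EE\Big|\sum_u\Big(\frac{r_u}M-w_u\Big)\varphi(u)\Big|\to0 .$$
\end{lemma}
\begin{proof}
Given the edges into $T$, on $\mathcal E$, inequality \eqref{eq-upper} bounds the law of $\sigma(s)$ by $(1+o(1))r/M$. Both this law and $r/M$ are probability vectors, so their distance is $o(1)$. Averaging, the law of $\sigma(s)$ is within $o(1)$ of $\EE r/M$. For a slot of $v_0$ this law is $w$. This proves the first assertion, and also
\begin{equation}\label{eq-mean}
\sum_u|w_u-\EE r_u/M|\to0 .
\end{equation}

For a nonnegative integer vector $\ell$, let $N(\ell)$ be the number of simple digraphs with all heads in $T$ in which each $v\in T$ has in-degree $j_v$ and each $u\in V$ has out-degree $k_u-\ell_u$. It vanishes unless $\ell(V)=M$. The probability $\PP(r=\ell)$ is proportional to $N(\ell)a(\ell)$. We compare this law with the probability measure
$$\nu(\ell)\ \propto\ N(\ell)\prod_u\binom D{\ell_u},$$
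which is well defined because $\PP(\mathcal E)>0$.

Up to normalization, the generating polynomial of $\nu$ in the variables $(z_u)$ is the coefficient of $\prod_{v\in T}x_v^{j_v}$ in
$$\prod_{u\in V}e_{k_u}\big((x_v)_{v\in T\setminus\{u\}},\underbrace{z_u,\dots,z_u}_{D\text{ times}}\big).$$
It is therefore stable. Fix $S\subseteq V$. By \eqref{eq-bern}, under $\nu$ the variable $\ell(S)$ is a sum of at most $M$ independent Bernoulli variables. If $\mu_S$ is its mean, Hoeffding's inequality gives
\begin{equation}\label{eq-hoef}
\nu\big(|\ell(S)-\mu_S|\ge\eta M\big)\le2\exp(-2\eta^2M).
\end{equation}

We always have $\binom Di\le D^i/i!$, and for $i\le n/J^4$ we have $\binom Di\ge(1-1/J)^iD^i/i!$. Lemma~\ref{lem-count} applies to every vector with sum $M$ and entries at most $D$. Hence, if $\max_u\ell_u\le n/J^4$,
\begin{align*}
\PP(r=\ell)&\le\exp(2JD)\,\frac{N(\ell)/\prod_u\ell_u!}{\sum_{\ell':\,\max\ell'\le D}N(\ell')/\prod_u\ell'_u!}\\
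&\le\exp(2JD)\,(1-1/J)^{-M}\,\nu(\ell)=\exp(o(M))\,\nu(\ell).
\end{align*}
Together with \eqref{eq-hoef} and $\PP(\mathcal E)\to1$, this shows that $\EE|r(S)-\mu_S|=o(M)$, uniformly in $S$. By \eqref{eq-mean}, we then have $\mu_S/M=w(S)+o(1)$. This proves the second assertion for indicator functions. The general case follows by integrating over the level sets of $\varphi$.
\end{proof}

We now describe the cascade by an exploration. Condition on the edges into $T$ and on the stimulated set, and declare the stimulated neurons fired. A neuron $v\in T$ is declared fired as soon as $\Omega_v$ of its inputs are. A neuron $v\in B$ is declared fired as soon as $\Omega_v$ of its slots have been revealed. At each step we choose the fired neuron of smallest index with $r'_u>0$.

Let $\tau$ be the number of steps made when there is first no such neuron. At that moment all edges leaving fired neurons are known, so the fired set is the final set of the bootstrap percolation. After step $\tau$, complete the exploration by choosing the neuron of smallest index with $r'_u>0$.

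For $v\in B$ and $y\in[0,1]$, let $I_v(y)$ indicate that $v$ is not stimulated and that fewer than $\Omega_v$ of its slots are revealed in the first $\lfloor(1-y)M\rfloor$ steps.

\begin{lemma}\label{lem-lln}
For every $y_0<1$, uniformly in $y\in[0,y_0]$,
\begin{align*}
\frac1M\sum_{v\in B}r_vI_v(y)&=(1-\alpha)h_n(y)+o_p(1),\\
\frac1n\sum_{v\in B}I_v(y)&=(1-\alpha)g_n(y)+o_p(1).
\end{align*}
\end{lemma}
\begin{proof}
The left sides are monotone in $y$, and $g_n,h_n$ are equicontinuous. So it suffices to treat a fixed $y$.

Let $y>0$, keep the conditioning above, and assume $\mathcal E$. Two neurons of $B$ have at most $2J$ slots. In a uniform ordering, the indicators that these slots lie in the first $\lfloor(1-y)M\rfloor$ positions are within total variation distance $O(J^2/M)$ of independent Bernoulli$(1-y)$ variables. By Lemma~\ref{lem-order}, the same holds for the exploration, with error $O(J^2D/M)=o(1)$. Thus $I_v(y)$ has conditional mean $\mathbf 1(\xi_v>\alpha)\beta_v(y)+o(1)$, and distinct indicators have conditional covariance $o(1)$, uniformly. Since $\max_vr_v/M\to0$, Chebyshev's inequality gives
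$$\frac1M\sum_{v\in B}r_vI_v(y)=\frac1M\sum_{v\in B}r_v\mathbf 1(\xi_v>\alpha)\beta_v(y)+o_p(1).$$
For $y=0$ all slots are revealed, and this holds with no error.

The $\xi_v$ are independent of $r$. A second use of Chebyshev's inequality therefore replaces $\mathbf 1(\xi_v>\alpha)$ by $1-\alpha$. We may extend the sum to $V$, because $\max_{v\in T}\beta_v(y)\to0$. Lemma~\ref{lem-conc} then replaces $r_v/M$ by $w_v$. The second formula is proved in the same way, with the deterministic weights $1/n$.
\end{proof}

We return to the proof of Theorem~\ref{thm-main}. Put $Y=1-\tau/M$. The stimulated neurons send $(\alpha+o_p(1))M$ edges to $B$, so $Y\le1-\alpha/2$ w.h.p. By \eqref{eq-slow}, there are $o_p(n)$ slow neurons in $T$, and they send $o_p(M)$ edges to $B$. All other neurons of $T$ are declared fired before the first step.

After $t\le\tau$ steps, the number of hidden slots whose value is a fired neuron is
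$$M-t-\sum_{v\text{ not fired}}r_v .$$
This number is nonnegative, and it is zero for $t=\tau$. Lemma~\ref{lem-lln} therefore gives
\begin{equation}\label{eq-stop}
f_{n,\alpha}(Y)=o_p(1),\qquad \inf_{Y\le y\le1-\alpha/2}f_{n,\alpha}(y)\ge-o_p(1),
\end{equation}
and
\begin{equation}\label{eq-final}
\Phi_n(\alpha)=1-(1-\alpha)g_n(Y)+o_p(1).
\end{equation}

Put $y^+=y_n(\alpha-\epsilon)$ and $y^-=y_n(\alpha+\epsilon)$. For $y>y^+$ we have $y>(1-\alpha+\epsilon)h_n(y)$, and hence $f_{n,\alpha}(y)\ge\epsilon y$. The first part of \eqref{eq-stop} gives $Y\le y^++o_p(1)$. Next, $y^-=(1-\alpha-\epsilon)h_n(y^-)$, so $f_{n,\alpha}(y^-)\le-\epsilon y^-$. The second part of \eqref{eq-stop} gives $y^-\le Y+o_p(1)$. Since $g_n$ is nondecreasing and equicontinuous on compact subsets of $[0,1)$, equation \eqref{eq-final} yields
$$\Psi_n(\alpha-\epsilon)-o_p(1)\le\Phi_n(\alpha)\le\Psi_n(\alpha+\epsilon)+o_p(1).$$
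This proves the theorem for $G_n$.

For $CM_n$ take $B=V$, so that $r_u/M=k_u/m$. The slots are now revealed in an exactly uniform order, and $\Delta=o(m)$ gives $m\to\infty$ and $\max_ur_u/M\to0$. The proof of Lemma~\ref{lem-lln} applies to the neurons with $j_v\le J$, for each fixed $J$. For the others, both $\beta_v(y)$ and $\EE I_v(y)$ are uniformly small when $J$ and $n$ are large, by Chebyshev's inequality for the binomial and hypergeometric laws. So Lemma~\ref{lem-lln} holds, and the rest of the argument is unchanged.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
On $[0,1-\alpha/2]$, the functions $g_n$ and $h_n$ converge uniformly to the series with coefficients $p_j$ and $q_j$. We have $f_\alpha>0$ on $(y^*,1]$. If $y^*>0$ is not a local minimum point, then $f_\alpha$ takes negative values arbitrarily close to $y^*$ on its left. In both cases of the corollary it follows that
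$$\lim_{\epsilon\to0}\limsup_{n\to\infty}|y_n(\alpha\pm\epsilon)-y^*|=0 .$$
Now apply Theorem~\ref{thm-main}.
\end{proof}

\section{Proof of Theorem \ref{thm-w}}\label{sec-w}
If $\Delta\max_vj_v=o(m)$, apply \eqref{eq-upper} with $B=V$. It gives $w_u\le(1+o(1))k_u/m$ uniformly in $u$, which suffices because $w$ and $k/m$ are probability vectors. Under Amini's condition, \eqref{eq-low} holds and the degrees are uniformly integrable. In the notation of Section~\ref{sec-proof}, $\sum_u|k_u-r_u|=m-M=o(m)$, and \eqref{eq-mean} applies. This proves the first part.

For the second part, let $\PP_x$ be the law of the digraph in which each $u$ independently chooses a set of $k_u$ targets in $V\setminus\{u\}$, with probability proportional to the product of their $x_v$. Conditioned on having in-degrees $(j_v)$, this digraph is $G_n$.

Barvinok~\cite{Ba} used a comparison of this kind, with independent entries, to describe random $0$--$1$ matrices with given margins. His estimates allow a factor $n^{O(n)}$, which is too large for counts of order $n$. We bound the probability of the conditioning event from both sides, with a gap of only $\exp(o(n))$. The lower bound is due to Gurvits; see also \cite{Gu2}.

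Put $\pi(j)=\exp(-j)j^j/j!$, with $\pi(0)=1$. By Stirling's estimates, $\sqrt j\,\pi(j)$ is increasing and $1/\pi(j)\le3(1+j)$. A sharper relative of the next lemma is in \cite{DW}.

\begin{lemma}\label{lem-poi}
If $X$ is a finite sum of independent Bernoulli variables with parameters at most $p$, where $0<p\le1/4$, then $\PP(X=j)\le\pi(j)\exp(p)$ for all $j$.
\end{lemma}
\begin{proof}
Let $j\ge1$. The probability is affine in each parameter, so we may assume that $X$ is $\Bin(N,p)$. Comparing consecutive values of $N$ shows that the maximum is at $N=\lfloor j/p\rfloor$, where $j/N\le p/(1-p)$. For this $N$,
$$\PP(X=j)\le\PP(\Bin(N,j/N)=j)=\frac{\pi(j)\pi(N-j)}{\pi(N)}\le\pi(j)\sqrt{\frac N{N-j}} .$$
Finally, $N/(N-j)\le(1-p)/(1-2p)\le1+2p$.
\end{proof}

\begin{lemma}\label{lem-transfer}
Under the assumptions of Theorem~\ref{thm-w}.2, let $Z$ be the number of edges from $S$ to $R$. Uniformly in $S,R\subseteq V$ and $|\gamma|\le1$,
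$$\log\EE\exp(\gamma Z)\le(\exp(\gamma)-1)\,\EE_xZ+o(n).$$
\end{lemma}
\begin{proof}
In the stable polynomial $F$, replace each $x_v$ by a sum of $j_v$ new variables. The coefficient of the product of all $m$ new variables is $|\mathcal G|\prod_vj_v!$. Theorem~\ref{thm-gur}, the inequality of arithmetic and geometric means, and $m!/m^m\ge\exp(-m)$ give
$$|\mathcal G|\ge\exp(\inf L)\prod_v\pi(j_v).$$
Since $\PP_x(\mathcal G)=|\mathcal G|\exp(-L(x))$, we obtain
\begin{equation}\label{eq-lb}
\PP_x(\mathcal G)\ge\exp(-o(n))\prod_v\pi(j_v).
\end{equation}
Let $\mathbb Q$ have density proportional to $\exp(\gamma Z)$ with respect to $\PP_x$. Then
\begin{equation}\label{eq-tilt}
\EE\exp(\gamma Z)=\EE_x\exp(\gamma Z)\cdot\frac{\mathbb Q(\mathcal G)}{\PP_x(\mathcal G)} .
\end{equation}
Under $\mathbb Q$ the target sets are still independent. The only change is that a neuron of $S$ uses $\exp(\gamma)x_v$ in place of $x_v$ for $v\in R$.

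Relabel the neurons so that $x_1\ge\dots\ge x_n$, and expose the input sets of $n,n-1,\dots,1$ in this order. Just before that of $i$ is exposed, the remaining target sets are independent. That of $u$ is a subset of $\{1,\dots,i\}\setminus\{u\}$ of known size at most $\Delta$, again chosen with product weights.

Let $u\ne i$ and $v<i$ with $v\ne u$. If a set contains $i$ but not $v$, exchanging $i$ for $v$ divides its weight by at most $3$. So the conditional probability of $u\to i$ is at most three times that of $u\to v$. Summing over $v\in\{1,\dots,i\}\setminus\{u\}$, we get
\begin{equation}\label{eq-incl}
\mathbb Q(u\to i\mid\text{input sets of }i+1,\dots,n)\le\frac{3\Delta}{i-1}.
\end{equation}
Lemma~\ref{lem-poi} therefore applies to the in-degree of every $i>12\Delta$. We bound the conditional probabilities for the other $i$ by $1$. By concavity of the logarithm,
\begin{align*}
\log\frac{\mathbb Q(\mathcal G)}{\prod_v\pi(j_v)}&\le\sum_{i\le12\Delta}\log(3(1+j_i))+\sum_{12\Delta<i\le n}\frac{3\Delta}{i-1}\\
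&=O\Big(\Delta\log\frac{2m}\Delta+\Delta\log\frac{2n}\Delta\Big)=o(n).
\end{align*}
With \eqref{eq-lb}, this shows that the ratio in \eqref{eq-tilt} is at most $\exp(o(n))$.

Under $\PP_x$, the indicator vector of each target set has a stable generating polynomial. By \eqref{eq-bern}, $Z$ is then a sum of independent Bernoulli variables. Hence $\log\EE_x\exp(\gamma Z)\le(\exp(\gamma)-1)\EE_xZ$, and the lemma follows.
\end{proof}

Keep the labeling of the last proof, and take
$$R=\{v>cn/2:\ 1\le j_v\le C\},\qquad M_R=\sum_{v\in R}j_v .$$
By \eqref{eq-low}, $cn/2\le M_R\le Cn$. Jensen's inequality and Lemma~\ref{lem-transfer} give
$$\gamma\,\EE Z\le(\exp(\gamma)-1)\EE_xZ+o(n).$$
Taking $\gamma=-1$ shows that $\EE_xZ=O(n)$. Taking small $\gamma$ of both signs then shows that $\EE_xZ=\EE Z+o(n)$. By the first assertion of Lemma~\ref{lem-conc},
\begin{equation}\label{eq-one}
\EE_xZ=M_R\,w(S)+o(n),
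\end{equation}
uniformly in $S$.

We now compute $\EE_xZ$ directly. For $u\ne v$ with $k_u\ge1$,
$$\PP_x(u\to v)=\rho_ux_v(1-p'_{uv}),$$
where $p'_{uv}$ is the probability that $u$ would choose $v$ if it chose only $k_u-1$ targets. If $k_u=0$, both $\PP_x(u\to v)$ and $\rho_u$ vanish. The exchange argument for \eqref{eq-incl} shows that $p'_{uv}$ and $\PP_x(u\to v)$ are $O(\Delta/n)$ for $v\ge cn/2-1$. In particular, for $u\in R$ we have $\rho_ux_u\le\rho_ux_{u-1}=O(\Delta/n)$. The missing diagonal terms thus total $O(\Delta)$, and
\begin{equation}\label{eq-two}
\EE_xZ=(1+o(1))\,\rho(S)\,x(R)+O(\Delta).
\end{equation}
Comparing \eqref{eq-one} and \eqref{eq-two} for $S=V$ gives $\rho(V)x(R)=M_R+o(n)$. Comparing them for general $S$ gives $\rho(S)/\rho(V)=w(S)+o(1)$, uniformly in $S$. This proves the second part.\qed

\end{document}
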